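# Residual Quantization via Sequential $k$-Means: The Sharp Depth Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual quantization (RQ) is usually trained one level at a time, by running $k$-means on what the earlier levels left over. Each level multiplies the number of available codes by $b$, so the error is expected to fall geometrically with depth, and a recent analysis of RQ bandits assumes that it does. We determine the true rate. In any fixed dimension, the worst-case number of levels needed to reach squared error $e^{-y}$ on the unit ball is $\Theta\big(1+y/\log(1+b/y)\big)$. This matches the best possible quantizer when $y$ is polynomially smaller than $b$, but grows like $y^2/b$ once $y$ exceeds $b$. At fixed $b$, the worst-case error after $\ell$ levels is therefore $\exp(-\Theta(\sqrt\ell))$. The upper bound holds for every source with more than two moments. A single bounded source attains it at all depths, whatever decoder is used. Geometric decay also fails, for every $b$, on the scalar Gaussian and on Student $t$ sources in every dimension.

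## 1 Introduction

A residual quantizer encodes a vector by subtracting its nearest centroid in a first codebook, then the nearest centroid to the remainder in a second codebook, and so on. The standard training procedure fits each codebook by $k$-means on the current remainders (Juang and Gray, 1982; Chen et al., 2010). Variants of it produce the tokens of neural audio codecs (Zeghidour et al., 2022) and generative recommenders (Rajput et al., 2023).

Tavory et al. (2026) use these codes as a fixed-memory representation for contextual bandits. The appeal is that $\ell$ levels of $b$ centroids give $b^\ell$ codes for the price of $\ell b$ vectors. They prove that the error of their reward model decays geometrically to a floor, assuming that the reconstruction error and an additive tail both decay geometrically. Their measurements at depths 1 to 5 fit this law well, and they leave the assumptions unproved.

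We ask how much accuracy a given depth buys. We know of no earlier rate for this training procedure on general sources as the depth grows.

**Our approach.** A centroid helps mainly those residuals whose length is comparable to its own. Rare inputs with long residuals can carry as much error as common inputs with short ones. At error $e^{-y}$ there is room for about $y$ such length scales, and they must share the $b$ centroids of each level. This gives the upper bound. The harder task is to show that training can keep all these scales occupied forever, even when every level is solved to global optimality.

**Contributions.**

1. *Convergence.* Every source with more than two moments has error $O\big(\exp(-c\sqrt{b\ell/d})\big)$ at depths $\ell\ge bd$ in $\mathbb R^d$ (Theorem 3.1).
2. *Sharpness.* One bounded source matches this exponent up to a factor $O(\log 2d)$ (Theorem 3.2). In fixed dimension we find the worst-case depth up to constants, for every codebook size and accuracy (Theorem 3.3).
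3. *Natural sources.* For the scalar Gaussian and for Student $t$ sources, the error is at least $\exp(-C\ell/\log\ell)$ (Theorem 3.4).
4. *Bandits.* The geometric depth law fails for bounded contexts and a linear reward (Corollary 3.1).

## 2 Method

**Setting.** A *source* is a random vector $X\in\mathbb R^d$ with finite variance. Fix $b\ge2$. A *codebook* $\mathcal C$ is a set of at most $b$ centroids, and its *cost* on a random vector $Y$ is $\mathbb E\operatorname{dist}(Y,\mathcal C)^2$. Norms are Euclidean and logarithms are natural. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

> **Algorithm 1: Sequential $k$-means**
>
> Set $R_0=X-\mathbb EX$. For $t=1,2,\dots$:
> 1. **Train:** choose a codebook $\mathcal C_t$ of least cost on $R_{t-1}$.
> 2. **Encode:** let $Q_t(R_{t-1})$ be a nearest centroid, and $z_t$ its index.
> 3. **Update:** set $R_t=R_{t-1}-Q_t(R_{t-1})$.

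Centering only translates the first codebook. Optimal codebooks need not be unique, and a *run* is any sequence of optimal choices. A *tie-breaking rule* picks $\mathcal C_t$ given the set of minimizers and the earlier codebooks. A run defines $R_t(x)$ and $z_t(x)$ for every $x\in\mathbb R^d$.

We measure the error of the usual additive decoder and of the best possible decoder:
$$D_\ell=\mathbb E|R_\ell|^2,\qquad D^*_\ell=\mathbb E\big|X-\mathbb E[X\mid z_{1:\ell}]\big|^2\le D_\ell .$$

We use two standard facts (Graf and Luschgy, 2000, Theorems 4.1 and 4.12). Optimal codebooks exist. If the support has at least $b$ points, an optimal codebook has exactly $b$ centroids, each cell has positive mass, and each centroid is the mean of its cell. With a smaller support the error becomes zero.

**An untrained benchmark.** On the unit ball, the levels can cycle through the coordinates and write one base-$b$ digit each. This is a residual quantizer with nearest-centroid encoding, and its error is at most $d\,b^{-2\lfloor\ell/d\rfloor}$. Any failure of geometric decay on the ball is therefore caused by training.

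## 3 Analysis

We first bound the error for all sources and show that the bound is sharp. We then treat natural sources and reward models. All proofs are in the appendices.

### 3.1 Convergence

**Theorem 3.1 (Upper bound).** *Let $2<q\le4$ and $\mathbb E|X-\mathbb EX|^q\le1$. For every run and all integers $N\ge1$ and $\ell\ge0$,*
$$D_\ell\le(1+b/N)^{-c\ell/d}+5e^{-(q-2)N}.$$
*In particular, $D_\ell\le6\exp\big(-c(q-2)\sqrt{b\ell/d}\big)$ for $\ell\ge bd$.*

The proof (Appendix A) shows that $|R_t(x)|^2+D_t$ never increases, for any input $x$. Almost all of the error therefore lies in $2N$ length scales. We compare the trained level with a random codebook that divides its centroids among them.

### 3.2 The depth law

**Theorem 3.2 (One source, all depths).** *For every $b\ge2$, $d\ge1$ and tie-breaking rule, there is a source in the unit ball of $\mathbb R^d$ such that*
$$D^*_\ell\ge\exp\Big(-C\log(2d)\big(b+\sqrt{b\ell/d}\big)\Big)\qquad\text{for all }\ell\ge0 .$$

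The residual of this source consists of simplices at geometrically spaced radii, each carrying the same error. An optimal level serves $b-1$ of their vertices. Each vertex that is served turns out to be a smaller simplex, and the outermost simplex periodically releases an extra one. After $n$ passes there are about $n/4$ simplices, so the next pass takes of order $dn/b$ levels.

Distant mass pulls every centroid slightly off its vertex, and these offsets could accumulate and destroy the structure. We choose the fine structure of the source adaptively so that it absorbs them exactly. The source is the limit of a martingale (Appendix B).

**Definition 3.1 (Worst-case depth).** Let $L_{b,d}(y)$ be the least $\ell$ such that $D_\ell\le e^{-y}$ for every source in the unit ball of $\mathbb R^d$ and every run.

**Theorem 3.3 (Depth law).** *For all $b\ge2$, $d\ge1$ and $y\ge1$,*
$$c\Big(1+\frac{y}{\log(1+b/y)}\Big)\le L_{b,d}(y)\le C\Big(1+\frac{d\,y}{\log(1+b/y)}\Big).$$
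*Moreover, $L_{b,d}(y)\ge c\,dy/\log b$ for $y\ge3$, and $L_{b,d}(y)\ge c\,dy^2/(b\log^2 2d)$ for $y\ge Cb\log 2d$.*

The proof is in Appendix C. Table 1 shows the three regimes. In the last one, at fixed $b$, the trained quantizer needs order $n^2$ bits to match what the untrained benchmark achieves with $n$ bits.

*Table 1: Order of the worst-case depth for error $e^{-y}$ in fixed dimension, omitting an additive constant.*

| Accuracy | Sequential $k$-means | Best quantizer with $b^\ell$ codes |
|---|---|---|
| $y\le b^{0.9}$ | $y/\log b$ | $y/\log b$ |
| $b^{0.9}\le y\le b$ | $y/\log(2b/y)$ | $y/\log b$ |
| $y\ge b$ | $y^2/b$ | $y/\log b$ |

### 3.3 Gaussian and heavy-tailed sources

**Theorem 3.4 (No geometric decay).** *Let $X$ be a standard Gaussian on $\mathbb R$, or a Student $t$ vector in $\mathbb R^d$ with $\nu>2$ degrees of freedom. For every $b\ge2$ there is a constant $C$, depending on $b$ and the source, such that every run satisfies*
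$$D^*_\ell\ge\exp(-C\ell/\log\ell)\qquad\text{for all }\ell\ge2 .$$

Training never works far into the tail, because those inputs are too rare to earn a centroid. Fresh tail mass therefore keeps becoming relevant, and each portion must be carried down through many scales. One level can serve only boundedly many bands of scales. The key step is that the Voronoi boundaries of an optimal codebook carry little mass, so widely spaced centroids cannot do the work of a finer band (Appendix D).

### 3.4 Misspecification and depth

Following Tavory et al. (2026), let $A_\ell$ be the space of additive readouts $\sum_{t\le\ell}f_t(z_t)$. Let $\delta_\ell$ be the $L^2$ distance from a reward function to $A_\ell$, and let $\delta_\infty=\lim_\ell\delta_\ell$. Under their two assumptions they obtain $\delta_\ell=\delta_\infty+O(\rho^\ell)$ for some $\rho<1$.

**Corollary 3.1 (Linear rewards).** *Let $X$ have a finite moment of order greater than two, let $\ell\ge1$, and let the reward be affine with gradient $\theta$.*

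1. *We have $\delta_\infty=0$ and $\delta_\ell\le|\theta|\sqrt{D_\ell}$. If $d=1$, then also $\delta_\ell\ge|\theta|\sqrt{D^*_\ell}$.*
2. *Suppose $X\in[-1,1]$. For each $\ell$ there is a two-armed bandit with affine mean rewards in $[0,1]$ and i.i.d. contexts distributed as $X$, on which every algorithm that sees contexts only through $z_{1:\ell}$ has expected regret at least $TD^*_\ell/16$ in $T$ rounds.*

For the scalar source of Theorem 3.2 and the reward $(1+x)/2$, this gives $\delta_\ell-\delta_\infty=\exp(-\Theta(\sqrt\ell))$. The assumptions behind the geometric law therefore cannot be dropped. The proof is in Appendix E.

## 4 Related Work

**Multistage quantization.** Stagewise training goes back to Juang and Gray (1982). It is known to be suboptimal (Barnes et al., 1996; Gray and Neuhoff, 1998), which has motivated joint training (Babenko and Lempitsky, 2014). High-resolution analyses, such as that of Lee and Neuhoff (1996), let the codebooks grow while the number of stages stays fixed. Our bounds are uniform in both quantities.

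**Designed codebooks.** Venkataramanan et al. (2014) and No and Weissman (2016) reach the Gaussian distortion-rate function by successive encoding with random codebooks, as the dimension grows at a fixed rate. Lemma A.1 is an elementary version of their one-step gain. In our regime the dimension is fixed and residual lengths need not concentrate.

**Greedy algorithms.** Luschgy and Pagès (2015) add points greedily to a single codebook, and show under mild conditions that this has the optimal error order. Adding levels greedily behaves differently. Matching pursuit is a closer analogue, since its rate is also suboptimal (DeVore and Temlyakov, 1996; Livshitz and Temlyakov, 2003; Klusowski and Siegel, 2023). Those lower bounds design the dictionary along with the target. Here only the source can be chosen.

**Structure of optimal codebooks.** We use centroid swaps, as in Kanungo et al. (2004), and reassignment followed by recentering, as in Hartigan's method (Telgarsky and Vattani, 2010). Levrard (2015) assumes a margin condition related to the weaker bound that we derive in Lemma D.1. The example in Appendix C is in the spirit of the quantization of Cantor measures (Graf and Luschgy, 1997).

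## 5 Conclusion

In fixed dimension, sequential $k$-means uses the optimal order of depth while the codebook is much larger than the number of digits required. Past that point the occupied length scales can outnumber the centroids, and convergence slows from geometric to root-exponential. A better decoder does not repair this, because the information is missing from the code.

## 6 Limitations

We analyze exact $k$-means on the population distribution. The upper bound also covers any Lloyd fixed point that is at least as good as the codebook of Lemma A.2, but the lower bounds use optimality. The source of Theorem 3.2 is singular and depends on $b$ and the tie-breaking rule.

We do not determine the exact rate for Gaussian or Student sources. For them, $\log(1/D_\ell)$ lies between orders $\sqrt\ell$ and $\ell/\log\ell$, and our Gaussian lower bound covers only $d=1$. The dependence of $L_{b,d}$ on $d$ is sharp for $3\le y\le\sqrt b$ and sharp up to $\log^2 2d$ for $y\ge Cb\log 2d$. It is not settled in between.

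The slowdown occurs at high accuracy and does not contradict geometric fits at small depth. We do not bound $\delta_\infty$ for nonlinear rewards.

## A Convergence Proofs

We may assume that each residual has at least $b$ support points. Let level $t$ have centroids $g_j$ with cell masses $p_j$. Since centroids are cell means,
$$\mathbb ER_t=0,\qquad \sum_jp_jg_j=0,\qquad \sum_jp_j|g_j|^2=D_{t-1}-D_t. \tag{1}$$
For any $v$, it follows that $\min_j|v-g_j|^2\le\sum_jp_j|v-g_j|^2=|v|^2+D_{t-1}-D_t$. Iterating gives
$$|R_t(x)|^2\le|R_0(x)|^2+D_0-D_t\qquad\text{for every }x. \tag{2}$$

**Lemma A.1 (One scale).** *For every $m\ge1$ there is a random set $G$ of at most $m$ points such that, whenever $1\le|x|\le e$,*
$$\mathbb E\operatorname{dist}(x,G\cup\{0\})^2\le(1+m)^{-c/d}|x|^2 .$$

*Proof.* Suppose first that $M=m^{1/d}\ge72$. The ball of radius $e$ has a $\delta$-net with at most $(1+2e/\delta)^d$ points. Take $\delta=2e/(M-1)$. Then $\delta^2\le36/M^2\le1/(2M)\le(1+m)^{-1/d}$.

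Next let $2\le m<72^d$, and put $j=\min(d,\lfloor\log_2m\rfloor)\ge c\log(1+m)$. Take a uniformly random orthonormal frame $v_1,\dots,v_j$. Let $s=(3d)^{-1/2}$ and $G=\{s\sum_i\pm v_i\}$. A coordinate of $v_i$ has second moment $1/d$ and fourth moment at most $3/d^2$. Hölder's inequality gives $\mathbb E|\langle x,v_i\rangle|\ge s|x|$. Hence
$$\mathbb E\operatorname{dist}(x,G)^2\le|x|^2-js^2(2|x|-1)\le\Big(1-\frac{j}{3e^2d}\Big)|x|^2 .$$

For $m=1$, keep one of the two points of the case $m=2$ at random. This retains at least half of the gain. ∎

**Lemma A.2 (Many scales).** *Let $\mathbb E|Y|^2<\infty$, let $S=\{e^{-N}\le|Y|\le e^N\}$, and let $\beta=(1+b/N)^{-c/d}$. Some codebook containing $0$ has cost at most $\beta\,\mathbb E|Y|^2\mathbf 1_S+\mathbb E|Y|^2\mathbf 1_{S^c}$.*

*Proof.* Split $S$ into $2N$ shells of radius ratio $e$, and use scaled copies of Lemma A.1. If $b-1\ge2N$, give each shell $m=\lfloor(b-1)/2N\rfloor\ge b/8N$ points. Then $1+m\ge(1+b/N)^{1/8}$.

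Otherwise give one point each to $b-1$ shells chosen at random. The expected contraction factor on $S$ is then at most
$$1-\frac{b-1}{2N}\big(1-2^{-c/d}\big)\le e^{-c'b/Nd}\le(1+b/N)^{-c'/d}.$$
In both cases some realization is at least as good as the average. ∎

*Proof of Theorem 3.1.* By (2) and Minkowski's inequality, $\mathbb E|R_t|^q\le2^{q/2}\le4$. For $Y=R_t$ this gives
$$\mathbb E|R_t|^2\mathbf 1_{S^c}\le e^{-2N}+4e^{-(q-2)N}\le\omega:=5e^{-(q-2)N}. \tag{3}$$
Lemma A.2 yields $D_{t+1}\le\beta D_t+(1-\beta)\omega$. Since $D_0\le1$, we get $D_\ell\le\beta^\ell+\omega$. For the last claim take $N=\lceil\sqrt{b\ell/d}\rceil\ge b$ and use $\log(1+b/N)\ge b/2N$. ∎

## B The Hard Source

This appendix proves Theorem 3.2. Let $u_0,\dots,u_d$ be unit vectors with $\langle u_i,u_j\rangle=-1/d$ for $i\ne j$. Put
$$\lambda=\varepsilon_0d^{-3},\qquad K=\lambda^{-7},\qquad r(k,n)=\lambda^{2n}K^k,\qquad m_k=K^{-2k},$$
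where $\varepsilon_0$ is a sufficiently small absolute constant. Constants in $O(\cdot)$ are absolute and do not depend on $\varepsilon_0$.

### B.1 The schedule

Levels are grouped into *rounds* $n=8b,8b+1,\dots$. Let $N_n=\lfloor n/4\rfloor\ge2b$, and let $s_n\le b-2$ be the remainder of $N_n$ modulo $b-1$. Form $\mathcal K_n$ from $\{1,\dots,N_n\}$ by deleting the $s_n$ smallest elements that have the parity of $n$. Then:

- $|\mathcal K_n|$ is a multiple of $b-1$ and is at least $n/16$;
- $N_n\in\mathcal K_n$;
- each $k\le N_n$ lies in $\mathcal K_n$ or $\mathcal K_{n+1}$.

A *group* is a pair $(k,n)$ with $k\in\mathcal K_n$. It has *index* $k$, *radius* $r(k,n)$, and $d+1$ *sites*, one for each direction $u_i$. Its *weight* is $m_k$ if $n>4k$, and $\sum_{j\ge k}m_j$ if $n=4k$.

The *children* of $(k,n)$ are the next group with index $k$ and, if $n=4k$, also the group $(k+1,4k+4)$. A child's radius is $\lambda$, $\lambda^2$ or $\lambda^4$ times its parent's. The children's weights sum to the parent's weight. The *roots* are the first groups of the indices $k\le2b$, and they have radius at most $\lambda$. Every other group has exactly one parent.

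Root sites are *live* from the start. Other sites become live at the start of their parent's round. The sites of $(k,n)$ are *due* in round $n$ and will all be retired during it. Thus a site is live for at most five rounds.

When the round $n$ is fixed, write $\rho_k=r(k,n)$ for all $k\ge0$, and $\mathcal E=\lambda^{4n}=m_k\rho_k^2$. Each index $k$ has at most one live group that is not due. Its radius is $\lambda^{2j}\rho_k$ for some $1\le j\le4$, and so differs from every $\rho_{k'}$. All live radii are integer powers of $\lambda$ and are at least $\lambda^4\rho_1$.

A *state* gives each live site a position and a mass, and puts the remaining probability on an *anchor* at the origin. It is *valid* if the anchor has mass at least $1/2$ and the following hold.

- **(I1)** A live site with radius $r$ and direction $u_i$ lies within $6\lambda r$ of $ru_i$.
- **(I2)** A live site of index $k$ has mass at most $2m_k$, and at least $m_k/2$ if it is due.

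The *ball* of a site has center $ru_i$ and radius $10\lambda r$. A law is *admissible* for a state if it keeps the anchor's mass at $0$ and spreads each site's mass within that site's ball. Under such a law, the mass of index $k$ is at most $8dm_k$ and lies within $2\rho_k$ of the origin.

### B.2 Optimal codebooks

Call a codebook *clean* if it consists of a point $g_0$ with $|g_0|\le\lambda^{10}\rho_1$ and one point for each of $b-1$ distinct due sites. The point for a site of index $k$ and direction $u_i$ must lie within $\rho_k/100d$ of $\rho_ku_i$. We say that these sites are *selected*.

**Lemma B.1.** *Consider a valid state with at least $b-1$ due sites.*

*(a) Every optimal codebook for an admissible law is clean.*

*(b) Under a clean codebook, the ball of a live site with radius $r$ lies in the interior of one cell. This is the cell of the selected site that has the same direction and the largest radius not exceeding $r$. If there is no such site, it is the cell of $g_0$, which also contains the anchor.*

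*Proof of (a).* Let $Y$ have the admissible law, whose support has at least $b$ points. Let $g_0$ be the centroid assigned to the origin. Its cell has mass at least $1/2$, so
$$|g_0|\le2\,\mathbb E|Y|=O(dm_1\rho_1)\le\lambda^{10}\rho_1 .$$

*Step 1: the scales decouple.* For $k\ge1$, *band* $k$ consists of the points with norm in $[\rho_k/\sqrt K,\rho_k\sqrt K)$. Band $0$ consists of all shorter points except $g_0$. Let $I_k$ be the set of directions of the remaining due sites of index $k$. It may be empty, and it is empty for $k=0$. With $p_{k,i}$ denoting the masses of these sites, define
$$F_k(G)=\sum_{i\in I_k}p_{k,i}\operatorname{dist}(\rho_ku_i,\,G\cup\{0\})^2 .$$

Take any codebook in which $g_0$ has least norm, and let $G$ be its part in band $k$. We claim that deleting $G$ raises the cost by
$$F_k(\varnothing)-F_k(G)+O(d\lambda\mathcal E). \tag{4}$$
There are four kinds of mass to consider.

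- The anchor and the mass of index $j<k$ are at least as close to $g_0$ as to $G$. Their cost does not change.
- A point $x$ of index $j>k$ that was served by $g\in G$ loses at most $|x-g_0|^2-|x-g|^2\le O(\rho_j\rho_k\sqrt K)$. Multiplying by $8dm_j$ and summing over $j>k$ gives $O(d\mathcal E/\sqrt K)$.
- Mass of index $k$ that is not due lies within $3\lambda^2\rho_k$ of $g_0$. Its entire cost is $O(d\lambda^4\mathcal E)$.
- Due mass of index $k$ is closer to $g_0$ than to any higher band. The point $g_0$ and the lower bands lie within $\rho_k/\sqrt K$ of $0$. So the distance to the codebook is $\operatorname{dist}(\rho_ku_i,G\cup\{0\})+O(\lambda\rho_k)$ before the deletion and $\rho_k+O(\lambda\rho_k)$ after it.

This proves (4). Consequently, replacing $G$ by another set $G'$ in band $k$, with $g_0$ still of least norm, changes the cost by $F_k(G')-F_k(G)+O(d\lambda\mathcal E)$.

*Step 2: rounding within a scale.* Suppose $|G|\le|I_k|$, and put $a_i=p_{k,i}\rho_k^2\in[\mathcal E/2,2\mathcal E]$. Assign each vertex $\rho_ku_i$, $i\in I_k$, to a nearest point of $G\cup\{0\}$. Let $V_g$ be the set of directions assigned to $g$. Choose distinct directions $i(g)\in I_k$ as follows: take a maximizer of $a_i$ over $V_g$ if $V_g$ is nonempty, and an otherwise unchosen direction if it is empty.

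The contribution of $g$ to $F_k(\varnothing)-F_k(G)$ is $0$ if $V_g$ is empty. It is $a_i(1-|g/\rho_k-u_i|^2)$ if $V_g=\{i\}$. If $|V_g|\ge2$, it is at most
$$\frac{|\sum a_iu_i|^2}{\sum a_i}=\frac{\sum a_i^2-d^{-1}\sum_{i\ne j}a_ia_j}{\sum a_i}\le a_{i(g)}-\frac{\mathcal E}{2d},$$
with all sums over $V_g$. The rounded set $G'=\{\rho_ku_{i(g)}\}$ satisfies $F_k(\varnothing)-F_k(G')=\sum_ga_{i(g)}$. Therefore
$$F_k(G)-F_k(G')\ge\frac{\mathcal E}2\sum_{g\in G}\min\Big(\frac1d,\ |g/\rho_k-u_{i(g)}|^2\Big). \tag{5}$$

*Step 3: swaps.* Let $G_k$ be the part of the optimal codebook in band $k$. Suppose $|G_k|>|I_k|$ for some $k$. Since $\sum_k|G_k|=b-1\le\sum_k|I_k|$, some $j$ has $|G_j|<|I_j|$. Replace $G_k$ by $\{\rho_ku_i:i\in I_k\}$, which makes $F_k$ zero and frees a centroid. Round $G_j$, and put the free centroid on an unused vertex of index $j$. The cost falls by at least $\mathcal E/2-O(d\lambda\mathcal E)>0$, a contradiction.

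So every $G_k$ can be rounded. By optimality, each minimum in (5) is $O(d\lambda)=O(\varepsilon_0/d^2)$. For small $\varepsilon_0$ this forces $|g/\rho_k-u_{i(g)}|\le1/100d$. ∎

*Proof of (b).* Let $x$ lie in the ball around $ru_i$. Its nearest centroid maximizes $\phi(g)=2\langle x,g\rangle-|g|^2$. We have $|\phi(g_0)|\le\lambda^9r\rho_1$. For the centroid $g$ near $\rho_ku_j$, the inner product $\langle x,g\rangle$ is within $r\rho_k/50d$ of $r\rho_k\langle u_i,u_j\rangle$. Hence:

- if $j\ne i$, then $\phi(g)\le-r\rho_k/d$;
- if $j=i$ and $\rho_k>r$, then $\rho_k\ge r/\lambda$ and $\phi(g)\le-r\rho_k$;
- if $j=i$ and $\rho_k\le r$, then $0.9\,r\rho_k\le\phi(g)\le2.1\,r\rho_k$.

Consecutive values of $\rho_k$ differ by the factor $K$, so the stated centroid is the unique maximizer. The claim about the anchor is immediate. ∎

### B.3 Evolving the state

When a site becomes live, place it at $ru_i$. A root site starts with mass equal to the weight of its group, and every other site starts with mass zero. The anchor has mass $1-(d+1)\sum_{k\ge1}m_k\ge1/2$.

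Let $Z$ be a random position drawn from the current state. One level consists of three steps.

1. Apply the tie-breaking rule to the optimal codebooks for $Z-\mathbb EZ$, and translate its choice by $\mathbb EZ$. By Lemma B.1 the result is clean. Let $Q$ be its nearest-centroid map.
2. Move every live site from $x$ to $x-Q(x)+g_0$. The anchor stays at $0$.
3. Retire each selected site, whose position is now $\xi$, say. Divide its mass among the children of its group in proportion to their weights. Within a child, divide it according to the barycentric coordinates of $\xi$ relative to the current positions of the child's sites.

A round ends when no due site remains. The number of due sites starts at a multiple of $b-1$ and falls by $b-1$ at each level. So at least $b-1$ are available at every level.

**Lemma B.2.** *Step 3 is well defined, and the state remains valid. The distance from $\xi$ to any site of a child of radius $r'$ lies in $[r'/2,\,1.1r']$.*

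*Proof.* We use induction on the level. By Lemma B.1(b), an unselected site of radius $r$ moves only when it joins the cell of a selected site with the same direction and a radius $\rho_k\le\lambda r$. It then moves by at most $1.1\rho_k$. Each such $\rho_k$ occurs at most once per round. The total movement is at most $1.2\lambda r$ per round, and at most $6\lambda r$ in five rounds. This proves (I1).

Consider a selected site of index $k$ at position $x$. Its cell contains that site and otherwise only sites with the same direction and indices $j>k$. There are at most two for each $j$. Since $Q(x)$ is the mean of the cell,
$$|\xi|\le|x-Q(x)|+|g_0|\le\frac2{m_k}\sum_{j>k}16m_j\rho_j+\lambda^{10}\rho_1=O(\lambda^7\rho_k).$$
Each child has radius $r'\ge\lambda^4\rho_k$, so $|\xi|\le\lambda r'$. With (I1), this gives the stated distances.

Write the child's positions as $r'(u_i+\eta_i)$, where $|\eta_i|\le6\lambda$. The barycentric coordinates solve $\sum\alpha_i=1$ and $\sum\alpha_i(u_i+\eta_i)=\xi/r'$. Taking the inner product with $u_j$ gives
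$$\alpha_j=\frac1{d+1}+O(\lambda)\Big(1+\sum_i|\alpha_i|\Big).$$
For the homogeneous system the same computation gives $\sum|\alpha_i|\le O(d\lambda)\sum|\alpha_i|$. Hence there is a unique solution, and it satisfies $\alpha_j=(1+O(d\lambda))/(d+1)>0$.

By the end of its parent's round, a group of weight $w$ has received total mass exactly $(d+1)w$. Each of its sites has then received $(1+O(d\lambda))w$. Since a group of index $k$ has $m_k\le w\le1.01m_k$, this proves (I2). ∎

### B.4 Proof of Theorem 3.2

*The source.* The mass transfers define a Markov chain $S_0,S_1,\dots$ on the sites and the anchor. Let $Z_t$ be the position of $S_t$ after level $t$. With $Q$ and $g_0$ taken from level $t$,
$$Z_t=Z_{t-1}-Q(Z_{t-1})+g_0+J_t ,$$
where $J_t$ is the jump made in step 3, or zero if there is none. The barycentric choice ensures that $\mathbb E[J_t\mid S_0,\dots,S_{t-1}]=0$.

By Lemma B.2, the future jumps from a site of radius $r$ have total length at most $1.1r(\lambda+\lambda^2+\cdots)\le2\lambda r$. Define
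$$Y_t=Z_t+\sum_{s>t}J_s,\qquad X=Y_0 .$$
Then $|X|\le1$, the law of $Y_t$ is admissible, and $\mathbb E[Y_t\mid S_0,\dots,S_t]=Z_t$.

*The algorithm follows the construction.* By Lemma B.1(b), a clean codebook assigns $Y_t$ and $Z_t$ to the same centroid. Its costs on the two therefore differ by $\mathbb E|Y_t-Z_t|^2$, which does not depend on the codebook. By Lemma B.1(a), both laws have only clean minimizers. So they have the same minimizers.

Suppose that $R_{t-1}=Y_{t-1}-\mathbb EY_{t-1}$, as holds for $t=1$. Since $\mathbb EY_{t-1}=\mathbb EZ_{t-1}$, the tie-breaking rule makes the same choice in Algorithm 1 as in step 1. Thus $R_t=Y_{t-1}-Q(Z_{t-1})=Y_t-g_0$. This has mean zero, so it equals $Y_t-\mathbb EY_t$, and the induction continues.

*Counting levels.* The code $z_{1:\ell}$ is a function of $S_0,\dots,S_\ell$. Let level $\ell+1$ belong to round $n$, and let $k$ be the index of a site that it selects. Martingale increments are orthogonal, so
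$$D^*_\ell\ge\sum_{s>\ell}\mathbb E|J_s|^2\ge\mathbb E|J_{\ell+1}|^2\ge\frac{m_k}2\Big(\frac{\lambda^4\rho_k}2\Big)^2=\frac{\lambda^{4n+8}}8 .$$
Round $n'$ has $(d+1)|\mathcal K_{n'}|/(b-1)\ge dn'/16b$ levels. Summing over $8b\le n'<n$ gives $\ell\ge d(n-8b)^2/32b$. Hence $n\le8b+\sqrt{32b\ell/d}$. Since $\log(1/\lambda)\le C\log 2d$, the theorem follows. ∎

## C Proof of the Depth Law

*Upper bound.* Apply Theorem 3.1 to $X/2$ with $q=4$ and $N=\lceil y/2\rceil+2\le4y$. This gives $D_\ell\le4(1+b/4y)^{-c\ell/d}+e^{-y}/2$, and the upper bound follows.

*Dependence on $d$.* Let $X$ be uniform on the ball. At most half of its mass lies within $(2b^\ell)^{-1/d}$ of any $b^\ell$ given points. So $D_\ell\ge b^{-2\ell/d}/8$, which gives $L_{b,d}(y)\ge c\,dy/\log b$ for $y\ge3$. The last bound of Theorem 3.3 is a rearrangement of Theorem 3.2.

It remains to prove the first lower bound. We may take $d=1$, because projecting a codebook onto a line that carries the source cannot raise its cost. A uniform sign has $D_0=1$, so $L_{b,1}(y)\ge1$. This settles $y\le4$.

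*The range $4\le y\le b$.* Put $h=\lfloor b/2\rfloor$, $\gamma=y/4b$, $\theta=\gamma/64$, and $a_j=e^{-\gamma j}/2$ for $1\le j\le h$. Take the *digits* $\pm a_j$, each with probability $w_j\propto a_j^{-2}$ and radius $r_j=\gamma a_j/4$. If $b$ is odd, add the digit $0$ with probability $w_h$ and radius $r_h$. There are $b$ digits, and the intervals with these centers and radii are disjoint.

Let $\alpha$ be the absolute value of a random digit, let $\sigma_t$ be independent uniform signs, and set
$$X=\alpha\sum_{t\ge0}\theta^t\sigma_t\in[-1,1].$$
Given its digit $\alpha\sigma_0$, the source forms a cluster whose mean is that digit and which lies within $r_j/8$ of it. The quantity $U=w_j(r_j/8)^2$ is the same for all digits. Under the codebook of digits, each cluster costs at most $U$.

We claim that this codebook is the unique optimum. Given another codebook, call a cluster *missed* if no centroid is within $r_j/2$ of its digit.

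- A missed cluster costs at least $9U$, so it loses at least $8U$.
- A cluster that is not missed and has exactly one centroid in its interval is served entirely by that centroid. It saves nothing, and it loses unless the centroid is the digit.
- Every other cluster has at least two centroids in its interval and saves at most $U$. There are no more of these than there are intervals without a centroid, and those belong to missed clusters.

The claim follows. Thus $R_1$ has the law of $\theta X$, and
$$D_\ell=\theta^{2\ell}D_0\ge\tfrac23a_h^2\,\theta^{2\ell}\ge\tfrac16e^{-y/4}(y/256b)^{2\ell}.$$
So $D_\ell\le e^{-y}$ requires $\ell\ge cy/\log(1+b/y)$.

*The range $y>b$.* Here $y/\log(1+b/y)$ has order $y^2/b$. For $y\ge Cb$ use Theorem 3.2. For $b<y<Cb$ use $L_{b,1}(y)\ge L_{b,1}(b)\ge cb$. ∎

## D Gaussian and Student Sources

This appendix proves Theorem 3.4. Constants may now depend on $b$, $d$ and the source, but not on the run or the depth. Scale the source so that $D_0=1$, and put $y_t=\log(1/D_t)$ and $\mu_t=\sqrt{D_{t-1}}$. The density is bounded, so the volume argument of Appendix C gives the first bound below. Theorem 3.1, after rescaling, gives the second:
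$$y_t\le C(t+1),\qquad\sum_{t\ge1}\mu_t\le C. \tag{6}$$

### D.1 Two consequences of optimality

**Lemma D.1.** *Let $g_i\ne g_j$ be centroids of level $t$, with cell masses $p_i,p_j$ and distance $\Delta$.*

*(a) $p_j\Delta^2\ge cD_t/(t+1)$.*

*(b) If $0<\eta\le\Delta/32$, the probability that $R_{t-1}$ lies in cell $i$ within $\eta$ of the bisector of $g_i$ and $g_j$ is at most $30D_{t-1}\eta/\Delta^3$.*

*Proof.* (a) Apply Lemma A.2 to $R_t$ with two centroids and $N=\lceil C(t+1)\rceil$. By (6) and the rescaled form of (3), the error outside $S$ is at most $D_t/2$. We obtain a vector $v$ with
$$\mathbb E\big(|R_t|^2-|R_t-v|^2\big)_+\ge cD_t/(t+1).$$
Some cell $k$ contributes at least a fraction $1/b$ of this gain. Replace $g_j$ by $g_k+v$. Send to the new centroid the points of cell $k$ that gain from it, and send the remaining points of cell $j$ to $g_i$. The loss from the second move is pointwise nonnegative, and its integral over the whole of cell $j$ is $p_j\Delta^2$. Optimality gives (a).

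(b) Let the set in question have mass $q>0$. Reassigning it to $g_j$ costs at most $2\eta\Delta q$. Afterwards, each of the two cells has a first moment about its old centroid of norm at least $q(\Delta/2-\eta)$. Put $p=\min(p_i,p_j)$. Recentering the cell that had mass $p$ saves at least $q^2\Delta^2/(5(p+q))$.

Optimality forces $q\le10(p+q)\eta/\Delta$, and so $q\le15p\eta/\Delta$. Finally, $p\Delta^2\le2p(|g_i|^2+|g_j|^2)\le2D_{t-1}$ by (1). ∎

### D.2 The tail stays uncut

**Lemma D.2.** *There is a constant $\kappa\ge0$ with the following property. For every $t\ge0$, there is a cube of side $s_t=D_t^{-\kappa}$ on which $z_{1:t}$ is constant and the density is at least $D_t\,s_t^{-d-2}e^{-C\sqrt{t+1}}$.*

*Proof.* Fix $t$. We will choose $\rho\ge1$ so that
$$\mathbb E\big[(|X|^2+1)\mathbf 1\{|X|>\rho\}\big]\le c_1D_t/(t+1), \tag{7}$$
where $c_1$ is a small constant. At a level $u\le t$, a centroid $g_0$ of least norm has $|g_0|\le\mu_u$ by (1). Any other centroid satisfies $|g_j-g_0|\le2|g_j|$, so Lemma D.1(a) gives $p_j|g_j|^2\ge cD_t/(t+1)$.

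By (2), (7) and Cauchy–Schwarz, the inputs with $|x|>\rho$ contribute a vector of norm at most $|g_j|/10$ to the cell mean $g_j$. Thus every centroid $g$ of level $u$ satisfies
$$\operatorname{dist}\Big(g,\ \operatorname{conv}\big(\{0\}\cup\{R_{u-1}(x):|x|\le\rho\}\big)\Big)\le|g|/10+\mu_u . \tag{8}$$

**Student sources.** The density has order $(1+|x|)^{-d-\nu}$. Take $\kappa=1/(\nu-2)$ and $\rho=C(t+1)^\kappa s_t$, which satisfies (7). By (2) and (8), all centroids up to level $t$ have norm at most $3\rho$. So $|R_u(x)-x|\le3t\rho$ for $u\le t$, and every bisector passes within $3\rho$ of the origin.

There are at most $tb^2$ bisectors. A union bound over a random direction gives a unit vector $v$ whose inner product with each of their unit normals is at least $c/(t+1)$ in absolute value. Center the cube at $C(t+1)^2\rho v$. All residuals of its points stay within $(3t+\sqrt d)\rho$ of this center, in a ball that meets no bisector. The code is therefore constant on the cube. The density there is at least
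$$c(t+1)^{-C}s_t^{-d-\nu}=c(t+1)^{-C}D_t\,s_t^{-d-2}.$$

**The Gaussian.** Take $\kappa=0$ and $\rho^2=2y_t+C\log(t+2)$. By (6), this satisfies (7), and $\rho\le C\sqrt{t+1}$. Let $g_u^+$ and $-g_u^-$ be the largest and smallest centroids of level $u$. By (1), $g_u^\pm\ge0$. Put $H_u^\pm=\sum_{v\le u}g_v^\pm$.

Every $x\ge H_u^+$ receives the largest centroid at all levels up to $u$, and symmetrically for $x\le-H_u^-$. It suffices to prove that
$$\min(H_t^+,H_t^-)\le\rho+C. \tag{9}$$
Indeed, the code is then constant on a unit interval where the density is at least $c\,e^{-(\rho+C)^2/2}\ge D_te^{-C\sqrt{t+1}}$.

*Step 1: the gaps are bounded.* Let $\Gamma_u$ be the maximum of $2$ and all gaps between adjacent centroids at levels up to $u$. An input that fails to receive the largest centroid at one of these levels has $R_u(x)\le\Gamma_u/2$. This holds just after the last such level, and later levels only decrease the residual. Above $\Gamma_u/2$, the law of $R_u$ is therefore the Gaussian law translated by $-H_u^+$.

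Let $g<g'$ be adjacent centroids of level $u+1$. They lie weakly on the same side of $g_0$, so by symmetry we may assume $g\ge-\mu_{u+1}$. Suppose $g'-g>\Gamma_u+2\mu_{u+1}$. Then the cell of $g'$ starts above $\Gamma_u/2$. Since $\mathbb E[X-s\mid X>s]\le1$ for $s\ge0$, its mean $g'$ is within $1$ of its left endpoint. This gives $g'-g\le2$, a contradiction.

So $\Gamma_{u+1}\le\Gamma_u+2\mu_{u+1}$. By (6), $\Gamma_u\le C$ for all $u$, and hence $g_u^\pm\le C$.

*Step 2: the overshoot is bounded.* We may assume that both $H_t^\pm\ge\rho$. Let $u_0$ be the first level at which both sums reach $\rho$, so that $\min H_{u_0}^\pm\le\rho+C$. Define
$$a_u^\pm=\sup_{|x|\le\rho}(\pm R_u(x))_+,\qquad\Phi_u=a_u^++a_u^-+\max(a_u^+,a_u^-).$$
By Step 1, $a_{u_0}^\pm\le\Gamma_{u_0}/2$, so $\Phi_{u_0}\le C$.

Fix $u_0<u\le t$, and write $\mu=\mu_u$ and $M=\max(g_u^+,g_u^-)$. All gaps at this level are at most $M+\mu$, so
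$$a_u^\pm\le\max\big(a_{u-1}^\pm-g_u^\pm,\ (M+\mu)/2\big).$$
Assume by symmetry that $M=g_u^+$, and put $a=a_{u-1}^+$. By (8), $a\ge0.9M-\mu$. Hence both $a_u^+$ and $(M+\mu)/2$ are at most $B=a-0.4M+1.5\mu$. There are two cases.

- If $a_{u-1}^-\ge(M+\mu)/2$, then $a_u^-\le a_{u-1}^-$, and $\Phi_u\le\Phi_{u-1}-0.4M+3\mu$.
- Otherwise $a_u^-\le(M+\mu)/2$. Then $a_u^++a_u^-\le a+0.1M+2\mu$ and $\max(a_u^+,a_u^-)\le B$. Also $\Phi_{u-1}\ge2a$.

In both cases $\Phi_u\le\Phi_{u-1}-0.3M+4\mu$. Summing and using (6) gives $\sum_{u_0<u\le t}\max(g_u^+,g_u^-)\le C$. This proves (9). ∎

Approximating the points of a cube of side $s$ by at most $b$ values has integrated squared error at least $cs^{d+2}$. Applied to the cube of Lemma D.2, this gives
$$D_t^*\ge D_te^{-C\sqrt{t+1}},\qquad y_{t+1}\le y_t+C\sqrt{t+1}. \tag{10}$$

### D.3 Each band of scales needs its own levels

**Lemma D.3.** *Let $\ell$ be sufficiently large and $h\ge\ell^{0.6}$. Let $t_0<t_1\le\ell$ satisfy $y_{t_1}\ge y_{t_0}+11h$, and put $s=s_{t_0}$. Then at least $ch$ levels in $(t_0,t_1]$ have two centroids whose distance lies in $[se^{-6h},se^{-h}]$.*

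*Proof.* Call these levels *counted*, and let $n$ be their number. Divide the cube of Lemma D.2 at depth $t_0$ into equal subcubes of side $\eta\in[se^{-4h},2se^{-4h}]$. Put $\eta'=2\sqrt d\,\eta$. Call $x$ *bad* if either of the following holds.

- $|R_{t_1}(x)|>se^{-5h}$.
- At some level $u\in(t_0,t_1]$, the point $R_{u-1}(x)$ is within $\eta'$ of the bisector between its centroid and another centroid more than $se^{-h}$ away from it.

By Markov's inequality and Lemma D.1(b), the bad points have probability at most
$$D_{t_1}s^{-2}e^{10h}+30\,\ell b^2D_{t_0}\eta's^{-3}e^{3h}\le C\ell D_{t_0}s^{-2}e^{-h}.$$
By the density bound, they fill a fraction at most $C\ell e^{C\sqrt\ell-h}\le1/2$ of the cube. In some subcube, the set $V$ of points that are not bad therefore has volume at least $\eta^d/2$.

Split $V$ into at most $b^n$ classes according to the codes at the counted levels. Let $x,x'$ be in the same class. We claim that their centroids are within $se^{-6h}$ of each other at every level in $(t_0,t_1]$.

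Suppose this holds before level $u$. Since $R_{t_0}(x)-R_{t_0}(x')=x-x'$, their residuals entering level $u$ differ by at most $\sqrt d\,\eta+\ell se^{-6h}\le\eta'$. If their centroids differ, then the level is not counted, and the bisector separates the two residuals. As $x$ is not bad, the centroids are within $se^{-h}$. As the level is not counted, they are within $se^{-6h}$. This proves the claim.

It follows that $|x-x'|\le2se^{-5h}+\ell se^{-6h}\le3se^{-5h}$. Comparing volumes gives $\eta^d/2\le b^n(3se^{-5h})^d$, and so $n\ge ch$. ∎

*Proof of Theorem 3.4.* By (10), it suffices to show that $y_\ell\le C\ell/\log\ell$. By (6) we may assume that $\ell$ is large, and we may also assume $y_\ell\ge\ell^{0.95}$.

Fix $h\in[\ell^{0.6},\ell^{0.9}]$. By (10), one level increases $y_t$ by at most $h$. So $[0,\ell]$ contains at least $y_\ell/24h$ disjoint windows $(t_0,t_1]$ over which $y_t$ increases by between $11h$ and $12h$. For $u$ in such a window, $s_{t_0}\le s_u\le s_{t_0}e^{12\kappa h}$. By Lemma D.3, at least $cy_\ell$ levels $u\le\ell$ have two centroids at a distance $\Delta$ satisfying
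$$h\le\log(s_u/\Delta)\le(6+12\kappa)h .$$

Now let $h$ run through the values $\ell^{0.6}(7+12\kappa)^j\le\ell^{0.9}$, for $j=0,1,\dots$. There are at least $c\log\ell$ of them, and the displayed intervals are disjoint. Each level has fewer than $b^2$ pairwise distances. Therefore $b^2\ell\ge c\,y_\ell\log\ell$. ∎

## E Proof of Corollary 3.1

(1) The reward minus $\langle\theta,R_\ell\rangle$ is a constant plus $\sum_{t\le\ell}\langle\theta,Q_t(R_{t-1})\rangle$, which belongs to $A_\ell$. So $\delta_\ell\le|\theta|\sqrt{D_\ell}$, and this tends to zero by Theorem 3.1. Every element of $A_\ell$ is a function of $z_{1:\ell}$, which gives the lower bound when $d=1$.

(2) Give the arms the means $1/2$ and $1/2+(x-a)/4$, where $a\in[-1,1]$. Let $\hat X=\mathbb E[X\mid z_{1:\ell}]$. The current context is independent of the history. An algorithm that sees only its code therefore has expected regret at least
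$$\tfrac14\big(\mathbb E(X-a)_+-\mathbb E(\hat X-a)_+\big)$$
in each round. For $x\in[-1,1]$, the average of $(x-a)_+$ over a uniform $a\in[-1,1]$ is $(x+1)^2/4$. The displayed quantity thus averages to $\big(\mathbb E(X+1)^2-\mathbb E(\hat X+1)^2\big)/16=D_\ell^*/16$, and some $a$ attains at least this value. ∎
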